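\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Lat}{\mathcal{L}}
\DeclareMathOperator{\diam}{diam}

\title{On the Best Certifiable Bound for the Support Size of Integer Solutions to Linear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an integer matrix $A$, let $f(A)$ be the least $k$ such that every system $Ax=b$ with an integer solution has one with at most $k$ nonzero entries. The upper bounds on $f(A)$ of Dubey and Liu, and of Aliev, Averkov, De Loera and Oertel, can exceed $f(A)$ by any factor. We ask how far they can be improved by bounds whose certificates are checked by polynomial-size circuits. There is such a bound that never exceeds $2f(A)$. Unless the polynomial hierarchy collapses, the factor $2$ is optimal: for every fixed $\epsilon>0$, approximating $f(A)$ within $2-\epsilon$ is $\Pi_2^p$-hard, both for matrices with two rows and for $0/1$ matrices. The same hardness holds for the covering radius of linear codes over any fixed finite field. This matches the factor-$2$ Arthur--Merlin protocol of Guruswami, Micciancio and Regev.
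\end{abstract}

\section{Introduction}

The purpose of this note is to find out how accurate an upper bound on the support size of integer solutions can be. Throughout, $A\in\Z^{m\times n}$ has rank $m$ and $\Lat(A):=A\Z^n$. For $b\in\Lat(A)$, put
\[
\sigma_A(b):=\min\{\|x\|_0\mid Ax=b,\ x\in\Z^n\},\qquad f(A):=\max_{b\in\Lat(A)}\sigma_A(b),
\]
where $\|x\|_0$ counts the nonzero entries of $x$. The number $f(A)$ is known as the \emph{integer linear rank} of $A$.

Dubey and Liu \cite{DL} bound $f(A)$ in terms of the largest $m\times m$ subdeterminant of $A$. They deduce that $f(A)=O(m\log(\sqrt m\,t)/\log\log(\sqrt m\,t))$ when the entries have absolute value at most $t$. The strongest bound in their paper, which implies both of these and was first proved by Aliev, Averkov, De Loera and Oertel \cite{AADLO}, is
\begin{equation}\label{eq:known}
f(A)\le m+\min_{\tau}\ \Omega_m\left(\frac{|\det(A_\tau)|}{\gcd(A)}\right).
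\end{equation}
Here $A_\tau$ ranges over the nonsingular $m\times m$ submatrices, $\gcd(A)$ is the greatest common divisor of their determinants, and $\Omega_m$ counts prime factors with multiplicity, each prime at most $m$ times.

Some matrices attain \eqref{eq:known}, while others are far from it. If $A$ is a single row of two coprime numbers, each with $s\ge1$ distinct prime factors, then $f(A)=2$ and the bound is $s+1$. One would like a bound that is accurate for every matrix. We say that an integer-valued function $u$ is an \emph{upper bound of ratio $c$} if $f(A)\le u(A)\le c\,f(A)$ for all $A$.

A bound of constant ratio cannot be computed in polynomial time unless $\mathrm P=\mathrm{NP}$, as we recall in Section~\ref{sec:related}. However, to use \eqref{eq:known} one need not compute the minimum. It is enough to exhibit a good $\tau$ and a prime factorization. We therefore call $u$ \emph{certifiable} if the true statements ``$u(A)\le k$'' have polynomial-size certificates that polynomial-size circuits can check, that is, if
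\[
\{(A,k)\mid u(A)\le k\}\in\mathrm{NP/poly}.
\]
The bound \eqref{eq:known} is certifiable. So is the smallest number of columns that generate $\Lat(A)$, and so is every bound computable in polynomial time. Our main result says how far bounds of this kind can go.

\begin{theorem}\label{thm:main}
There is a certifiable upper bound on $f$ of ratio $2$. Unless the polynomial hierarchy collapses to its third level, there is none of ratio $2-\epsilon$ for any fixed $\epsilon>0$. The second statement remains true if the bound is only required to work for matrices with two rows, or only for $0/1$ matrices.
\end{theorem}

Two rows are necessary here. For a single row, $f(A)=\sigma_A(\gcd(A))$, so $f$ itself is certifiable. The bound of ratio $2$ is obtained by the probabilistic method, and it does not come with an algorithm for finding sparse solutions.

The lower bound follows from a hardness theorem, which also holds over finite fields. For a matrix $A$ of full row rank over $\F_q$, define $f(A)$ as above with $\F_q$ in place of $\Z$. This is the \emph{covering radius} of the linear code with parity-check matrix $A$.

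\begin{theorem}\label{thm:hard}
Fix $\epsilon\in(0,1)$. Given $A$ and $k$, it is $\Pi_2^p$-hard, under deterministic polynomial-time reductions, to distinguish $f(A)\le k$ from $f(A)>(2-\epsilon)k$. This holds for each of the following classes:
\begin{enumerate}
\item[(a)] integer matrices with two rows;
\item[(b)] integer matrices with entries in $\{0,1\}$;
\item[(c)] matrices over a fixed finite field $\F_q$ in which the number of nonzero entries of each row and column is bounded in terms of $q$ and $\epsilon$.
\end{enumerate}
\end{theorem}

\paragraph{Overview.} Section~\ref{sec:related} describes earlier work and the ideas we borrow from it. In Section~\ref{sec:random} we show that a random right-hand side of polynomial size needs support at least $f(A)/2$ with constant probability. This gives the bound of ratio $2$ in Section~\ref{sec:upper}. Section~\ref{sec:games} contains the main step of the lower bound, a hardness result for a labelling game on graphs of bounded degree. Section~\ref{sec:lower} converts these games into matrices.

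\paragraph{Notation.} We write $[n]:=\{1,\dots,n\}$, and $e_i$ is the $i$-th unit vector. For $S\subseteq[n]$, the matrix $A_S$ consists of the columns indexed by $S$. The largest absolute value of an entry of $A$ is $\|A\|_\infty$. Logarithms have base $2$, and integers in the input are written in binary. A \emph{sentence} is an expression $\forall y\,\exists z\,\phi(y,z)$, where $\phi$ is a Boolean formula and $y,z$ are strings of Boolean variables. Deciding whether a sentence is true is the standard $\Pi_2^p$-complete problem.

\section{Related work}\label{sec:related}

The examples in \cite{ADLEOW,AADLO,DL} show that the known bounds are attained, or nearly attained, by particular matrices. They leave room for bounds that use more information about $A$. On the computational side, \cite{AADLO} proves that determining $f(A)$ is NP-hard. For one row this is the problem of finding a smallest subset with the same greatest common divisor \cite{MH}, and it contains set cover. Indeed, give each element its own prime, and represent a set by the product of the primes of the elements outside it. Then $f(A)$ is the size of a smallest cover, which is NP-hard to approximate within any constant factor \cite{DS}. Such results place no restriction on certifiable bounds, because a cover is its own certificate. Sparsity for typical right-hand sides, in the nonnegative setting, is studied in \cite{OPW}.

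The closest earlier work concerns codes. McLoughlin \cite{McL} showed that the covering radius problem is $\Pi_2^p$-complete. Guruswami, Micciancio and Regev \cite{GMR} proved $\Pi_2^p$-hardness of approximation within \emph{some} constant factor greater than $1$. They also gave an Arthur--Merlin protocol for the factor $2$, so that this factor is not $\Pi_2^p$-hard unless the polynomial hierarchy collapses. Recently, Battaglioni and Marinelli \cite{BM} proved $\Pi_2^p$-hardness within some constant factor for low-density parity-check codes. Theorem~\ref{thm:hard}(c) covers all constant factors below $2$. To our knowledge this was not known for codes or for integer matrices. For the related problem of the covering radius of a lattice, see \cite{HR}.

Our upper bound starts from the symmetry argument of \cite{GMR}. Over $\Z$ that argument calls for a uniformly random residue modulo a number which may have exponentially many digits. We avoid sampling it by means of Bazzi's theorem \cite{Baz}.

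The game in our lower bound is a form of the min-max clique problem of Ko and Lin \cite{KL}, who proved it $\Pi_2^p$-hard to approximate within some constant factor. We need every constant factor, together with bounded degree. Representing local views of a proof by vertices of a graph is due to \cite{FGLSS}. Haviv, Regev and Ta-Shma \cite{HRT} use superconcentrators to handle inconsistent copies of a universally quantified variable, and our escape labels serve a similar purpose. When passing to matrices, we use all vectors supported on a small set of coordinates, as in \cite{GMR}, and we pack many conditions into one row by using distinct primes, as in \cite{ADLEOW,AADLO,DL}. The step to $0/1$ entries is in the spirit of Lindstr\"om's coin-weighing matrices \cite{Lin}.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:hard}}

\subsection{Random right-hand sides}\label{sec:random}

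A distribution on bit strings is \emph{$j$-wise independent} if every set of at most $j$ bits is uniformly distributed.

\begin{fact}[\cite{Baz}]\label{fact:bazzi}
There is an absolute constant $c_0$ with the following property. Let $F$ be a formula in disjunctive normal form with at most $M$ terms, where $M\ge2$, and let $j\ge c_0\log^2M$. Then the probabilities that $F$ is true under a $j$-wise independent distribution and under the uniform distribution differ by at most $1/64$.
\end{fact}

For positive integers $m,n,t$, put $\Delta:=(2mt)^m$ and $\ell:=n\lceil\log\Delta\rceil$.

\begin{prop}\label{prop:random}
There is an absolute integer constant $c_1$ such that the following holds with $R:=2^{c_1\ell^5}$. If $A\in\Z^{m\times n}$ has rank $m$ and $\|A\|_\infty\le t$, and $x$ is uniform in $\{0,\dots,R-1\}^n$, then
\[
\Pr\big[\sigma_A(Ax)\ge f(A)/2\big]\ge 1/3.
\]
\end{prop}

\begin{proof}
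Let $k$ be the largest integer with $2k<f(A)$. Call $S\subseteq[n]$ \emph{admissible} if $|S|\le k$ and $A_S$ has rank $m$. Let $X$ be the set of $x\in\Z^n$ such that $Ax\in\Lat(A_S)$ for some admissible $S$. For each prime $p\le\Delta$, let $q_p$ be the largest power of $p$ that is at most $\Delta$, and let $Q:=\prod_pq_p$.

For admissible $S$, the index of $\Lat(A_S)$ in $\Z^m$ is at most $\Delta$ by Hadamard's inequality. Whether $Ax\in\Lat(A_S)$ depends only on $x$ modulo this index. It therefore depends only on the residues $x\bmod q_p$ for a set of at most $\log\Delta\le\ell$ primes. In particular, $X$ is periodic modulo $Q$. Choose $x^*$ with $\sigma_A(Ax^*)>2k$. Since $\sigma_A$ is subadditive, $X$ and $x^*-X$ are disjoint. Hence $X$ contains at most half of the residue classes modulo $Q$.

We now encode the residues of a vector $x$ by random bits. The residue $x\bmod q_p$ has $s_p:=q_p^n\le2^\ell$ possible values, which we number from $0$. If it has number $i$, choose a uniform real number in $[i/s_p,(i+1)/s_p)$, independently for each $p$, and keep its first $r:=2\ell+6$ binary digits. To decode, multiply the truncated number by $s_p$ and round down. For any fixed $x$ and $p$, decoding fails with probability at most $s_p2^{-r}$. There are at most $2^\ell$ primes, so all residues are decoded correctly with probability at least $63/64$.

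Let $F$ be the Boolean function stating that the decoded residues describe a point of $X$. It is a disjunction of at most $2^n$ functions, each depending on at most $r\ell$ bits. So it has a disjunctive normal form with $2^{O(\ell^2)}$ terms, and Fact~\ref{fact:bazzi} applies with some $j=O(\ell^4)$. If $x$ is uniform modulo $Q$, then the bits are independent and uniform, by the Chinese remainder theorem. Thus $F$ is true with probability at most $1/2+1/64$ under the uniform distribution, and at most $1/2+2/64$ under any $j$-wise independent one.

Now let $x$ be uniform in $\{0,\dots,R-1\}^n$, and let $\varphi$ be the density of the resulting bits relative to the uniform distribution. Any $j$ bits involve at most $j$ primes, so their distribution is within total variation distance $n\Delta^j/R$ of uniform. We correct this error in the manner of \cite{AGM}. Let $\varphi_0$ be the part of the Fourier expansion of $\varphi$ in degrees $1,\dots,j$, and let $\beta$ be the sum of the absolute values of its coefficients. There are at most $r2^\ell$ bits, so
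\[
\beta\le(r2^\ell+1)^j\cdot 2n\Delta^j/R\le1/64
\]
when $c_1$ is large enough. Since $|\varphi_0|\le\beta$, the function $(\varphi+\beta-\varphi_0)/(1+\beta)$ is at least $\varphi/(1+\beta)$. It has mean $1$ and no Fourier coefficients in degrees $1,\dots,j$, so it is the density of a $j$-wise independent distribution. Hence $F$ is true with probability at most $1/2+3/64$ under $\varphi$. Allowing for decoding errors, $\Pr[x\in X]\le1/2+4/64$.

Finally, suppose $\sigma_A(Ax)\le k$ and $x\notin X$. Then $Ax$ lies in the span of a set of columns of rank less than $m$. This confines $x$ to one of at most $2^n$ proper linear subspaces, which has probability at most $2^n/R\le1/64$. Altogether, $\Pr[\sigma_A(Ax)\le k]\le1/2+5/64<2/3$.
\end{proof}

\subsection{Upper bound on the ratio}\label{sec:upper}

\begin{proof}[Proof of the first statement of Theorem \ref{thm:main}]
Fix $m,n,t$ and draw $4\ell$ independent vectors $x^1,\dots,x^{4\ell}$ as in Proposition~\ref{prop:random}. For a given $A$, the probability that $\sigma_A(Ax^i)<f(A)/2$ for all $i$ is at most $(2/3)^{4\ell}<4^{-\ell}$. There are at most $(2t+1)^{mn}\le4^\ell$ matrices to consider. So we can fix one list of vectors for which this happens for none of them.

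Given $A$, let $t$ be the least power of $2$ with $t\ge\|A\|_\infty$, take the list for $(m,n,t)$, and define
\[
u(A):=2\max_{i\in[4\ell]}\sigma_A(Ax^i).
\]
Then $f(A)\le u(A)\le2f(A)$. A certificate for $u(A)\le k$ consists of sets $S_i$ of size at most $k/2$ with $Ax^i\in\Lat(A_{S_i})$. These memberships can be tested in polynomial time using the Hermite normal form. Only polynomially many triples $(m,n,t)$ occur for each input length, and each list has polynomial size, so the lists can be built into the checking circuit.
\end{proof}

\begin{remark}
Proposition~\ref{prop:random} also gives an Arthur--Merlin protocol for distinguishing $f(A)\le k$ from $f(A)>2k$. Arthur draws $x$, and Merlin names at most $k$ columns whose lattice contains $Ax$.
\end{remark}

\subsection{Labelling games}\label{sec:games}

A \emph{game} consists of an alphabet $\Sigma=\{0,1\}^a$ with $a\ge1$, a set of $K$ \emph{positions}, and a graph whose vertices are called \emph{labels}. The labels are partitioned into nonempty sets $V_{\nu,\alpha}$, one for each position $\nu$ and symbol $\alpha\in\Sigma$. We put $V_\nu:=\bigcup_\alpha V_{\nu,\alpha}$ and require that no edge has both ends in the same $V_\nu$.

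A \emph{challenge} $\xi$ assigns a symbol $\xi_\nu$ to each position. An \emph{answer} to $\xi$ is a stable set that contains at most one label from each $V_{\nu,\xi_\nu}$ and no other labels. The \emph{value} of the game is the minimum, over all challenges, of the largest size of an answer. The game is \emph{$B$-bounded} if all sets $V_\nu$ have size at most $B$ and all degrees are at most $B$. In that case $2\le|\Sigma|\le B$.

\begin{theorem}\label{thm:game}
For every $\delta\in(0,1)$ there are a constant $B$ and a polynomial-time algorithm that turns a sentence into a $B$-bounded game. If the game has $K$ positions, its value is $K$ when the sentence is true, and at most $\delta K$ when the sentence is false.
\end{theorem}

The proof uses three known tools: list-decodable codes, probabilistically checkable proofs of proximity, and expanders.

\begin{fact}[\cite{GS}]\label{fact:code}
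For every $\gamma>0$ there is an integer $a\ge1$ such that the following holds with $\Sigma=\{0,1\}^a$. There is a polynomial-time computable family of maps $E:\{0,1\}^s\to\Sigma^N$, with $N$ polynomial in $s$, and a polynomial-time algorithm which, given $w\in\Sigma^N$, lists all $y$ such that $E(y)$ agrees with $w$ in at least $\gamma N$ coordinates.
\end{fact}

\begin{fact}[{\cite[Section 9]{Din}}; see also \cite{BGHSV,DR}]\label{fact:pcp}
There are a constant $\rho>0$ and a polynomial-time algorithm that turns a Boolean circuit into a $3$-CNF formula, in the input variables of the circuit and some new variables, with two properties. Every accepted input extends to a satisfying assignment. If $\theta\le1$ and an input differs from every accepted input in at least a $\theta$ fraction of its bits, then each of its extensions violates at least a $\rho\theta$ fraction of the clauses.
\end{fact}

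In \cite{Din} this is phrased with binary constraints over a fixed alphabet. Replacing each constraint by a bounded number of clauses gives the form above.

\begin{fact}[see \cite{HLW} and {\cite[Section 2]{Din}}]\label{fact:exp}
For every $\lambda>0$ there is an integer $D$ such that, for every $W\ge1$, one can construct in time polynomial in $W$ a $D$-regular multigraph on $W$ vertices, possibly with loops, in which all vertex sets $S,T$ satisfy
\[
\left|\frac{e(S,T)}{D}-\frac{|S||T|}{W}\right|\le\lambda\sqrt{|S||T|}.
\]
Here $e(S,T)$ is the sum of the entries of the adjacency matrix over $S\times T$.
\end{fact}

We first arrange that a small part of a counterexample to the sentence already causes many violated clauses.

\begin{lemma}\label{lem:formula}
For every $\gamma\in(0,1)$ there are an integer $a\ge1$, a constant $\eta\in(0,1)$ and a polynomial-time algorithm that turns a sentence into a $3$-CNF formula $\psi$. The variables of $\psi$ include disjoint blocks $X_1,\dots,X_N$ of $a$ variables each, and with $\Sigma=\{0,1\}^a$ the following hold.
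\begin{enumerate}
\item[(P1)] If the sentence is true, every assignment $w\in\Sigma^N$ to the blocks extends to a satisfying assignment of $\psi$.
\item[(P2)] If it is false, there is $w^*\in\Sigma^N$ such that every assignment agreeing with $w^*$ on at least $\gamma N$ blocks violates at least an $\eta$ fraction of the clauses.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the sentence be $\forall y\,\exists z\,\phi(y,z)$, and take $a$ and $E$ from Fact~\ref{fact:code} for the parameter $\gamma/2$. Build a circuit $C_0(w,\zeta)$ that computes the list $y_1,y_2,\dots$ belonging to $w$, reads $\zeta$ as a sequence $z_1,z_2,\dots$, and accepts if $\phi(y_i,z_i)$ holds for every member of the list. Let $d\ge1$ be the length of $\zeta$. Let $C$ be the circuit that takes $d$ words $w^1,\dots,w^d\in\Sigma^N$ and $\zeta$, and accepts if the words are equal and $C_0(w^1,\zeta)$ accepts. Apply Fact~\ref{fact:pcp} to $C$, and then identify the corresponding variables of the $d$ words. The result is $\psi$.

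If the sentence is true, then for every $w$ some $\zeta$ makes $C_0$ accept, which gives (P1). Otherwise choose $y^*$ for which no $z$ satisfies $\phi(y^*,z)$, and put $w^*:=E(y^*)$. If $C_0(w',\zeta')$ accepts, then $y^*$ is not on the list of $w'$, so $w'$ agrees with $w^*$ on fewer than $\gamma N/2$ blocks. Hence, if $w$ agrees with $w^*$ on at least $\gamma N$ blocks, any input $(w,\dots,w,\zeta)$ differs from every input accepted by $C$ in at least $d\gamma N/2$ bits. The input has $daN+d\le2daN$ bits. So (P2) holds with $\eta:=\rho\gamma/(4a)$, where we may assume $\rho\le1$.
\end{proof}

To amplify the gap $\eta$, we pair each block with every tuple of clauses of a fixed length. This creates many copies of each block, and a challenge may give them different symbols. We answer the frequent symbols using a bounded number of satisfying assignments. The rare symbols are answered by \emph{escape labels}. Each symbol has only a small supply of these, so they are of little use against a challenge that gives all copies of a block the same symbol.

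\begin{proof}[Proof of Theorem \ref{thm:game}]
Put $g:=\lceil2/\delta\rceil$, $L:=2g$ and $\gamma:=1/L^2$. Take $a,\eta,\psi$ from Lemma~\ref{lem:formula}. Choose a constant $h\ge1$ with $(1-\eta)^h\le\gamma$, and put $\lambda:=\gamma/(a+3h)$. Note that $\lambda\sqrt g\le1/2$. All expanders below come from Fact~\ref{fact:exp} with this $\lambda$, and have degree $D$.

Let $M$ be the number of clauses of $\psi$. After repeating each clause $g$ times, we may assume $g\mid M$. Put $W:=M^h$. The positions are the pairs $(i,c)$ with $i\in[N]$ and $c\in[M]^h$, so $K=NW$. The \emph{scope} of $(i,c)$ consists of the block $X_i$ and the variables of the $h$ clauses indexed by $c$. It has at most $a+3h$ elements.

For each variable $v$, let $P_v$ be the set of positions whose scope contains $v$, and fix an expander $H_v$ on $P_v$. Also fix an expander $H_0$ on $[M]^h$, and split $[M]^h$ into $W/g$ \emph{buckets} of size $g$. The set $V_{(i,c),\alpha}$ contains two kinds of labels:
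\begin{itemize}
\item a \emph{proof label} $(j,\pi)$ for each $j\in[L]$ and each assignment $\pi$ to the scope that gives $X_i$ the value $\alpha$ and satisfies the clauses indexed by $c$;
\item an \emph{escape label} $(\alpha,U)$ for each bucket $U$ that contains a neighbour of $c$ in $H_0$.
\end{itemize}
Labels at different positions are regarded as distinct. Every $V_{(i,c),\alpha}$ contains an escape label and so is nonempty. There are two kinds of edges:
\begin{itemize}
\item $(j,\pi)$ at $\nu$ is joined to $(j,\pi')$ at $\nu'\ne\nu$ if, for some variable $v$, the positions $\nu,\nu'$ are adjacent in $H_v$ and $\pi(v)\ne\pi'(v)$;
\item $(\alpha,U)$ at $(i,c)$ is joined to $(\alpha,U)$ at $(i,c')$ whenever $c\ne c'$ and both labels exist.
\end{itemize}
A position has at most $L2^{a+3h}+2^aD$ labels. A proof label has degree at most $(a+3h)D2^{a+3h}$, and an escape label has degree at most $gD$. Thus the game is $B$-bounded for a constant $B$, and it can be built in polynomial time.

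\medskip
\emph{Suppose the sentence is true}, and let $\xi$ be a challenge. Put $S_{i,\alpha}:=\{c\mid\xi_{(i,c)}=\alpha\}$, and call $\alpha$ \emph{frequent at $i$} if $|S_{i,\alpha}|>W/L$. Fewer than $L$ symbols are frequent at each $i$. So we can choose $w^1,\dots,w^L\in\Sigma^N$ such that every symbol frequent at $i$ occurs among $w^1_i,\dots,w^L_i$. By (P1), each $w^j$ extends to a satisfying assignment $\pi^j$. If $\xi_{(i,c)}$ is frequent at $i$, pick $j$ with $w^j_i=\xi_{(i,c)}$, and give $(i,c)$ the proof label formed by $j$ and the restriction of $\pi^j$. No two of these labels are adjacent.

Now let $\alpha$ be a symbol that is not frequent at $i$. Take a nonempty $S\subseteq S_{i,\alpha}$, and let $T$ be its set of neighbours in $H_0$. Then $e(S,T)=D|S|$, so Fact~\ref{fact:exp} gives
\[
1\le\frac{|T|}{W}+\lambda\sqrt{\frac{|T|}{|S|}}.
\]
If $|T|<g|S|$, the right side would be less than $g/L+\lambda\sqrt g\le1$. Hence $|T|\ge g|S|$, and $T$ meets at least $|S|$ buckets. By Hall's theorem, the positions $(i,c)$ with $c\in S_{i,\alpha}$ can be given escape labels with distinct buckets. Doing this for all such $i$ and $\alpha$ completes an answer of size $K$.

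\medskip
\emph{Suppose the sentence is false.} Consider any answer to the challenge $\xi_{(i,c)}:=w^*_i$. For each $i$, its escape labels all have the symbol $w_i^*$ and so have distinct buckets. It therefore contains at most $NW/g=K/g$ escape labels.

Fix $j\in[L]$, and let $I$ be the set of positions at which the answer has a proof label with first entry $j$. For a variable $v$, split $P_v\cap I$ into $S_0$ and $S_1$ according to the value that the label gives to $v$. Since the answer is stable, $H_v$ has no edge between $S_0$ and $S_1$. By Fact~\ref{fact:exp},
\[
\min\{|S_0|,|S_1|\}\le\sqrt{|S_0||S_1|}\le\lambda|P_v|.
\]
Let $\pi^*(v)$ be the majority value, with ties broken arbitrarily. The number of positions in $I$ whose label disagrees with $\pi^*$ somewhere is at most
\[
\lambda\sum_v|P_v|\le\lambda(a+3h)K=\gamma K.
\]
At every other position $(i,c)\in I$, the assignment $\pi^*$ gives $X_i$ the value $w^*_i$ and satisfies all $h$ clauses indexed by $c$. If $\pi^*$ agrees with $w^*$ on fewer than $\gamma N$ blocks, there are fewer than $\gamma K$ such positions. Otherwise (P2) shows that there are at most $(1-\eta)^hK\le\gamma K$. In both cases $|I|\le2\gamma K$.

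Summing over $j$, the answer has size at most $K/g+2L\gamma K=2K/g\le\delta K$.
\end{proof}

\subsection{Lower bound on the ratio}\label{sec:lower}

We first turn a game into a generating set of a finite abelian group. For each position $\nu$, choose a finite vector space $G_\nu$ with at least $|\Sigma|$ lines through the origin. Colour these lines with the symbols of $\Sigma$, using every symbol. For each edge $e$, choose a nonzero finite vector space $G_e$. We call these spaces \emph{factors}; their fields may differ. Let
\[
G:=\bigoplus_\nu G_\nu\oplus\bigoplus_eG_e.
\]
For a label $\omega\in V_{\nu,\alpha}$, let $Z_\omega$ be the set of all $z\in G$ such that
\begin{itemize}
\item $z_\nu$ lies on a line of colour $\alpha$ (it may be zero), and $z_{\nu'}=0$ for all positions $\nu'\ne\nu$;
\item $z_e=0$ unless $e$ has an end in $V_\nu\setminus\{\omega\}$.
\end{itemize}
Put $Z:=\bigcup_\omega Z_\omega$. This set is closed under multiplication by integers, and also by scalars if all factors have the same field. It contains every factor, because all $V_{\nu,\alpha}$ are nonempty and $|V_\nu|\ge2$. So $Z$ generates $G$. Let $\diam(Z)$ be the least $k$ such that every element of $G$ is a sum of at most $k$ elements of $Z$.

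\begin{lemma}\label{lem:group}
If the game has value $K$, then $\diam(Z)\le K$. If it has value at most $\delta K$, then $\diam(Z)\ge(2-\delta)K$.
\end{lemma}

\begin{proof}
Suppose the value is $K$, and let $b\in G$. Let $\xi_\nu$ be the colour of a line containing $b_\nu$, and take an answer to $\xi$ with a label $\omega_\nu$ at every position. Each edge has an end outside the answer. Assign the edge to the position of one such end. The sum of $b_\nu$ and all components $b_e$ with $e$ assigned to $\nu$ then lies in $Z_{\omega_\nu}$. These $K$ elements add up to $b$.

Now suppose that every answer to $\xi$ has size at most $\delta K$. Choose $b\in G$ with all components nonzero and with $b_\nu$ on a line of colour $\xi_\nu$. Write $b$ as a sum of elements of $Z$, and attach to each summand a label $\omega$ such that it belongs to $Z_\omega$. Since $b_\nu\ne0$, each position $\nu$ has at least one summand with a label in $V_\nu$. Call $\nu$ \emph{single} if it has exactly one. The $\nu$-component of that summand is $b_\nu$, so its label lies in $V_{\nu,\xi_\nu}$.

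If an edge $e$ joined the labels of two single positions, every summand would have $e$-component zero, contradicting $b_e\ne0$. So the labels of the single positions form an answer to $\xi$, and there are at most $\delta K$ of them. Every other position has at least two summands. The total is at least $(2-\delta)K$.
\end{proof}

The next lemma passes from $G$ to an integer matrix.

\begin{lemma}\label{lem:lift}
Let $\Phi:\Z^m\to G$ be a surjective homomorphism. Let the columns of $A$ consist of one preimage of each element of $Z$, together with $m$ vectors that generate $\ker\Phi$. Then $\Lat(A)=\Z^m$ and
\[
\diam(Z)\le f(A)\le\diam(Z)+m.
\]
\end{lemma}

\begin{proof}
Given $b\in\Z^m$, write $\Phi(b)$ as a sum of at most $\diam(Z)$ elements of $Z$. Subtracting their preimages from $b$ leaves a vector of $\ker\Phi$. This proves $\Lat(A)=\Z^m$ and the upper bound. Conversely, applying $\Phi$ to $Ax=b$ expresses $\Phi(b)$ as a sum of at most $\|x\|_0$ elements of $Z$, because $Z$ is closed under multiplication by integers. The lower bound follows since $\Phi$ is surjective.
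\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Fix a rational $\delta$ with $0<\delta\le\epsilon/3$, and turn the given sentence into a game by Theorem~\ref{thm:game}. The value is additive over disjoint copies of a game, so we may assume that $K$ exceeds any given constant. In each case we construct in polynomial time a matrix with
\begin{equation}\label{eq:goal}
\diam(Z)\le f(A)\le\diam(Z)+\delta K.
\end{equation}
This suffices. Indeed, put $k:=\lfloor(1+\delta)K\rfloor$. By Lemma~\ref{lem:group}, a true sentence gives $f(A)\le k$, and a false one gives
\[
f(A)\ge(2-\delta)K>(2-3\delta)(1+\delta)K\ge(2-\epsilon)k.
\]

Say that a position $\nu$ \emph{touches} $G_\nu$ and all factors $G_e$ such that $e$ has an end in $V_\nu$. Each position touches at most $B^2+1$ factors, and each factor is touched by at most two positions. There are at most $K+B^2K/2\le B^2K$ factors. Every element of $Z$ is supported on the factors touched by one position. Hence $Z$ can be listed in polynomial time whenever the factors have polynomially bounded size.

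\medskip
\emph{Case (a).} Take every factor to be of the form $\F_p^2$, using the smallest primes $p\ge|\Sigma|$ and a different prime for each factor. These primes are polynomially bounded, and $\F_p^2$ has $p+1$ lines. If $P$ is their product, then $G\cong(\Z/P\Z)^2$ by the Chinese remainder theorem. Apply Lemma~\ref{lem:lift} with $\Phi$ the reduction of $\Z^2$ modulo $P$, with preimages in $\{0,\dots,P-1\}^2$, and with kernel generators $Pe_1,Pe_2$. The entries have polynomially many bits, and \eqref{eq:goal} holds once $\delta K\ge2$.

\medskip
\emph{Case (b).} Put $C:=\lceil4B^2/\delta\rceil$. Fix $C$ distinct primes, each at least $|\Sigma|$, and let $P$ be their product, which is now a constant. By greedy colouring, the factors can be split into at most $\chi:=2B^2+1$ classes so that no position touches two factors of the same class. Split each class into batches of $C$ factors, the last batch possibly smaller. Within a batch, take the factors to be $\F_p^2$ for distinct primes $p$ from the fixed list.

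The direct sum of a batch has the form $(\Z/P'\Z)^2$ with $P'\le P$. Therefore
\[
G\cong\bigoplus_{i=1}^d\Z/P_i\Z,\qquad P_i\le P,\qquad d\le 2\left(\frac{B^2K}{C}+\chi\right)\le\frac{\delta K}{2}+2\chi.
\]
For each class, let the first coordinates of its batches form one \emph{part} of $[d]$, and the second coordinates another. There are at most $2\chi$ parts, and every element of $Z$ has at most one nonzero coordinate in each part.

Fix a part $J$. By Bertrand's postulate there is a prime $r$ between $\max\{P,\sqrt{|J|}\}$ and twice this number. Let $Y:=\{0,\dots,P-1\}\times\F_r$, so that $|Y|=O(\sqrt K)$. The graphs of the $r^2\ge|J|$ affine functions on $\F_r$, restricted to $\{0,\dots,P-1\}$, are subsets of $Y$ of size $P$, and any two share at most one point. Choose distinct such sets $Y_i$ for $i\in J$, and let $T\in\{0,1\}^{J\times Y}$ have their indicator vectors as rows. Define
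\[
\Psi:\Z^J\times\Z^Y\to\Z^J,\qquad\Psi(v,w):=Tw-v.
\]
For $i\in J$ and an integer $0\le s\le P$, the vector $se_i$ has a $0/1$ preimage under $\Psi$. Namely, let $w$ be the indicator vector of $s$ points of $Y_i$, and put $v:=Tw-se_i$. Then $v_i=0$, and all other entries of $v$ are $0$ or $1$ by the intersection property.

The kernel of $\Psi$ is generated by the $0/1$ vectors $(Te_y,e_y)$ with $y\in Y$. Let $\Phi_J$ be $\Psi$ followed by reduction of each coordinate $i$ modulo $P_i$. Then $\Phi_J$ is surjective, and its kernel is generated by these $|Y|$ vectors together with the $0/1$ preimages of the $|J|$ vectors $P_ie_i$.

Let $\Phi:\Z^m\to G$ be the direct sum of the maps $\Phi_J$. Every element of $Z$ has a $0/1$ preimage, obtained part by part, and $\ker\Phi$ is generated by $m$ vectors with $0/1$ entries. Moreover $m=d+O(\sqrt K)\le\delta K$ for large $K$. Lemma~\ref{lem:lift} gives a $0/1$ matrix satisfying \eqref{eq:goal}.

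\medskip
\emph{Case (c).} Take $G_\nu=\F_q^{a+1}$, which has at least $2^a$ lines, and $G_e=\F_q$. Let the columns of $A$ be the nonzero elements of $Z$. Since $Z$ generates $G$ and is closed under scalars, $A$ has full row rank and $f(A)=\diam(Z)$. Each position contributes a bounded number of columns, each of bounded support. Each row is nonzero only in columns contributed by at most two positions. So all row and column weights are bounded in terms of $q$ and $\epsilon$.
\end{proof}

\begin{proof}[Proof of the remaining statements of Theorem \ref{thm:main}]
Suppose $u$ is a certifiable upper bound of ratio $2-\epsilon$ on class (a) or on class (b). We may assume that $\epsilon\in(0,1)$ is rational. If $f(A)\le k$, then $u(A)\le(2-\epsilon)k$. If $f(A)>(2-\epsilon)k$, then $u(A)>(2-\epsilon)k$. By Theorem~\ref{thm:hard}, the truth of a sentence therefore reduces to a statement of the form $u(A)\le\lfloor(2-\epsilon)k\rfloor$. Hence $\mathrm{coNP}\subseteq\Pi_2^p\subseteq\mathrm{NP/poly}$. By Yap's theorem \cite{Yap}, the inclusion $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ collapses the polynomial hierarchy to its third level.
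\end{proof}

\begin{remark}
The smallest support of a nonnegative integer solution to $\begin{pmatrix}A&-A\end{pmatrix}x=b$ equals $\sigma_A(b)$. So the hardness in Theorem~\ref{thm:hard} and the lower bound in Theorem~\ref{thm:main} also hold for nonnegative solutions, both for matrices with two rows and for matrices with entries in $\{0,\pm1\}$. We do not claim a matching upper bound in that setting.
\end{remark}

\end{document}
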